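# ONE PRODUCT: A SHORT PROOF OF CRITICAL CONFINEMENT FOR HYPERBOLIC SPREADING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An objective that rewards separation in hyperbolic space needs a confining force to have a minimizer. For the CurvSpread objective, which combines a nearest-neighbor entropy estimate with a linear radial penalty, a minimizer is known to exist exactly when the penalty coefficient exceeds $(d-1)\sqrt\kappa$. We give a shorter proof of the full theorem, including the explicit lower bound, the boundary case and the moving centroid. After exponentiation, the objective is a continuous product with a single exponential factor. One upper bound on this product gives confinement, and one lower bound gives escape. The proof needs no asymptotic expansion, semicontinuity argument or minimizing sequence, and it raises the known lower bound by $d\log2$.

## 1 INTRODUCTION

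Self-supervised objectives bring two views of an instance together and keep different instances apart (Wang & Isola, 2020). On a sphere, compactness limits how far apart they can go. In hyperbolic space of dimension $d$ and curvature $-\kappa$, the limit must come from the objective, which has to overcome volume growth at the exponential rate $h_\kappa=(d-1)\sqrt\kappa$.

The closest prior work is CurvSpread (Anonymous, 2026). It corrects the entropy estimate of Kozachenko & Leonenko (1987) by the Jacobian of the exponential map and penalizes the mean radius with a coefficient $\beta$. Its main theorem, Proposition 3 there, shows that the critical coefficient is $h_\kappa$ at every sample size. The original proof, the only one we know, is elementary but uses three separate arguments. It obtains existence for one view by lower semicontinuity, escape by a large-radius expansion, and existence for two views by following a minimizing sequence. Can all three conclusions be read from one formula?

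They can, once the objective is written as a product, as is customary for weighted Fekete points (Saff & Totik, 1997). The proof has three parts:

- **Confinement from the total radius.** The product is at most a polynomial in the sum $S$ of the radii times $e^{-(\beta-h_\kappa)S}$. This gives the lower bound, coercivity and attainment together.
- **Escape from counting powers.** For $\beta\le h_\kappa$, dilation by $R$ gains $R^d$ per point from the spacing and loses at most $R^{d-1}$ from the remaining terms.
- **Two views by multiplication.** On centered configurations, the two-view product consists of two one-view products and a factor at most one.

## 2 HYPERBOLIC SPACE AND TWO SPREADING OBJECTIVES

Fix $d\ge2$ and $\kappa>0$. We use the hyperboloid
$$\mathbb H^d_\kappa=\{(z_0,x)\in\mathbb R\times\mathbb R^d:\ z_0^2-\|x\|^2=1/\kappa,\ z_0>0\},$$
with geodesic distance $d_\kappa$ and origin $o=(\kappa^{-1/2},0)$. Its isometries are restrictions of linear maps and act transitively. The exponential map at $o$ is the diffeomorphism
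$$\exp_o(y)=\big(\kappa^{-1/2}\cosh(\sqrt\kappa\|y\|),\ s(y)\big),\qquad s(y)=\frac{\sinh(\sqrt\kappa\|y\|)}{\sqrt\kappa\|y\|}\,y,\tag{1}$$
with $s(0)=0$. Its Jacobian at radius $r$ is $J_\kappa(r)=\big(\sinh(\sqrt\kappa r)/(\sqrt\kappa r)\big)^{d-1}$, with $J_\kappa(0)=1$.

**One view.** Fix integers $1\le k<N$, a number $\epsilon_{\rm num}\ge0$ and a real constant $C$, the normalization of the entropy estimate. For $Y=(y_1,\dots,y_N)\in(\mathbb R^d)^N$, put $r_i=\|y_i\|$, and let $\epsilon_{i,k}$ be the $k$-th smallest of the distances $\|y_i-y_j\|$, $j\ne i$. The spreading objective is
$$\mathcal L_\beta(Y)=-C-\frac dN\sum_{i=1}^N\log(\epsilon_{i,k}+\epsilon_{\rm num})+\frac1N\sum_{i=1}^N\big[\beta r_i-\log J_\kappa(r_i)\big],\tag{2}$$
where $-\log0=+\infty$.

**Two views.** Let $Z=(z_i^{(v)})$ consist of $2N$ points of $\mathbb H^d_\kappa$, indexed by $1\le i\le N$ and $v\in\{1,2\}$. Its Lorentz centroid $c(Z)$ is the positive multiple of $\sum_{i,v}z_i^{(v)}$ that lies on the hyperboloid (Law et al., 2019). Let $Y^{(v)}$ list the vectors $\exp_{c(Z)}^{-1}(z_i^{(v)})$ in an orthonormal frame. The choice of frame does not affect (2). For $\eta>0$, the full objective is
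$$\Phi_\beta(Z)=\mathcal L_{\rm align}(Z)+\frac\eta2\Big(\mathcal L_\beta(Y^{(1)})+\mathcal L_\beta(Y^{(2)})\Big),\qquad \mathcal L_{\rm align}(Z)=\frac1N\sum_{i=1}^Nd_\kappa\big(z_i^{(1)},z_i^{(2)}\big)^2.\tag{3}$$

## 3 THE CRITICAL FINITE-SAMPLE REGIME

For $\beta>h_\kappa$, the lower bound of Anonymous (2026) is
$$B_\beta=-C+d-d\log\frac{2dN}{\beta-h_\kappa}-\frac{(\beta-h_\kappa)\,\epsilon_{\rm num}}N .$$

**Proposition 1** (Critical coefficient at every sample size)**.** *In the setting of Section 2:*

*(i) For $\beta>h_\kappa$, the function $\mathcal L_\beta$ is at least $B_\beta+d\log2$ everywhere, tends to $+\infty$ as $\max_ir_i\to\infty$, and has a minimizer.*

*(ii) For $\beta\le h_\kappa$ and any $Y$ with distinct points, $\lim_{R\to\infty}\mathcal L_\beta(RY)=-\infty$. In particular, $\mathcal L_\beta$ is unbounded below and has no minimizer.*

*(iii) For $\beta>h_\kappa$, the function $\Phi_\beta$ is at least $\eta(B_\beta+d\log2)$ everywhere and has a minimizer. For $\beta\le h_\kappa$, it is unbounded below.*

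**Scope of Proposition 1.** This is Proposition 3 of Anonymous (2026), with the same hypotheses and with $B_\beta$ raised by $d\log2$. The alignment term may be replaced by any continuous, nonnegative, isometry-invariant function that vanishes when the views coincide. The proof, in Appendix C, rests on the following identity and inequalities.

**The product.** Put
$$a=\beta-h_\kappa,\qquad S=\sum_{i=1}^Nr_i,\qquad m(r)=\int_0^1e^{-2\sqrt\kappa\,rt}\,dt.$$
Evaluating the integral gives $J_\kappa(r)=e^{h_\kappa r}m(r)^{d-1}$ for every $r\ge0$. Hence
$$W(Y):=e^{-N(\mathcal L_\beta(Y)+C)}=e^{-aS}\prod_{i=1}^N(\epsilon_{i,k}+\epsilon_{\rm num})^d\,m(r_i)^{d-1}.\tag{4}$$
Minimizing $\mathcal L_\beta$ means maximizing $W$. Since order statistics are continuous, $W$ is continuous on all of $(\mathbb R^d)^N$, collisions included. It is positive whenever the points are distinct.

**Three inequalities.** For $r\ge0$ and $R\ge1$,
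$$\epsilon_{i,k}\le S,\qquad 0<m(r)\le1,\qquad m(Rr)=\frac1R\int_0^Re^{-2\sqrt\kappa\,rt}\,dt\ \ge\ \frac{m(r)}R.\tag{5}$$
The first holds because $\|y_i-y_j\|\le r_i+r_j\le S$ for $j\neq i$. The other two hold because the integrand lies in $(0,1]$.

## 4 COMPARISON WITH THE ORIGINAL PROOF

Table 1 compares the two proofs step by step. The largest savings are in escape and in attainment for two views.

*Table 1: The proof of Anonymous (2026, Appendix F.5) and the present proof.*

| Step | Original proof | Present proof |
|---|---|---|
| Jacobian | A logarithmic identity for $r>0$ and a separate inequality | One integral, valid for $r\ge0$ |
| Lower bound | Spacings and confinement each compared with the largest radius | Spacings compared with $S$, which is already in the exponent |
| Attainment, one view | Extended-valued semicontinuity and sublevel sets | Maximum of a continuous function |
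| Escape | A four-term expansion, a count of points at the origin and a vanishing remainder | $R^d\cdot R^{-(d-1)}=R$ |
| Attainment, two views | Recentering, a minimizing sequence, a bound for each view, a subsequence, a limit of centroids and semicontinuity | Recentering and a product of bounded factors |
| Centered example | Antipodal pairs, with an extra point for odd $N$ | One arithmetic progression |

## 5 CONCLUSION

The finite-sample threshold is decided by the sign of the exponent in (4). When $a>0$, the exponential dominates the other factors, which grow at most polynomially. When $a\le0$, those factors alone force escape, because the spacing carries one more power than the Jacobian correction. The moving centroid only restricts the product to a closed set, and that set contains an escaping ray whenever $a\le0$.

## REFERENCES

Anonymous. CurvSpread: Critical confinement for hyperbolic graph self-supervision. Under double-blind review for ICLR 2027, 2026.

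Razvan C. Fetecau and Hansol Park. Ground states for aggregation-diffusion models on Cartan–Hadamard manifolds. arXiv:2306.04856, 2023.

Douglas P. Hardin, Edward B. Saff, and Oleksandr Vlasiuk. Asymptotics of $k$-nearest neighbor Riesz energies. arXiv:2201.00474, 2022.

L. F. Kozachenko and N. N. Leonenko. Sample estimate of the entropy of a random vector. *Problems of Information Transmission*, 23(2):95–101, 1987.

Marc Law, Renjie Liao, Jake Snell, and Richard Zemel. Lorentzian distance learning for hyperbolic representations. In *ICML*, PMLR 97, pp. 3672–3681, 2019.

Rom Pinchasi and Gershon Wolansky. A generalization of Thue's theorem to packings of non-equal discs, and an application to a discrete approximation of entropy. arXiv:1410.3240, 2014.

Edward B. Saff and Vilmos Totik. *Logarithmic Potentials with External Fields*. Grundlehren der mathematischen Wissenschaften 316. Springer, 1997.

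Tongzhou Wang and Phillip Isola. Understanding contrastive representation learning through alignment and uniformity on the hypersphere. In *ICML*, PMLR 119, pp. 9929–9939, 2020.

## A RELATED WORK

**The original theorem.** The objective and its threshold are due to Anonymous (2026). We keep several ideas from that proof: the triangle inequality for spacings, the bound $J_\kappa(r)\le e^{h_\kappa r}$, a final optimization in one variable, escape by dilation, recentering by an isometry, and a centrally symmetric example. What we add is the factorization (4) and its use through (5). The integral formula for $\sinh x/x$ behind it is standard.

**Discrete energies.** Replacing a logarithmic energy by a weighted product of distances, and maximizing that product, is the classical construction of weighted Fekete points (Saff & Totik, 1997). We borrow this device. Hardin et al. (2022) study nearest-neighbor Riesz energies with external fields, and Pinchasi & Wolansky (2014) study a nearest-neighbor approximation of entropy in the plane. Both energies are posed on compact sets, where escape cannot occur.

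**Free energies in negative curvature.** Fetecau & Park (2023) show that linear attraction is the critical order for entropy with pairwise interaction on hyperbolic space. They also fix a center of mass and estimate the exponential-map Jacobian. Their lower bound on $\sinh x/x$ (Lemma 4.1 there) gives up an arbitrarily small part of the exponential rate. The last inequality in (5) loses only a power of $R$, which allows it to cover $\beta=h_\kappa$.

## B LIMITATIONS AND SCOPE OF THE THEORY

Like the original theorem, Proposition 1 treats the unclipped objective at fixed curvature, with the embeddings as free variables. It gives no description of the minimizers or of training. The population results of Anonymous (2026, Propositions 1 and 2) are separate statements, which we neither use nor reprove.

## C PROOF OF PROPOSITION 1

We use the extreme value theorem in the following form. A continuous function on a closed subset of Euclidean space has a positive maximum if it is positive somewhere and tends to zero at infinity.

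*Proof. (i)* Let $a>0$. By (4) and the first two inequalities in (5),
$$W(Y)\ \le\ (S+\epsilon_{\rm num})^{dN}e^{-aS}\ \le\ e^{a\epsilon_{\rm num}}\Big(\frac{dN}{ea}\Big)^{dN},\tag{6}$$
since $t^{dN}e^{-at}$ is largest on $[0,\infty)$ at $t=dN/a$. Taking logarithms gives $\mathcal L_\beta\ge B_\beta+d\log2$. The middle term of (6) tends to zero as $\max_ir_i\to\infty$. Therefore $\mathcal L_\beta\to+\infty$, and $W$ has a positive maximum.

*(ii)* Let $a\le0$ and $R\ge1$, and let $r_i$ and $\epsilon_{i,k}$ be the radii and spacings of $Y$. The exponential factor in (4) is at least one, so the last inequality in (5) gives
$$W(RY)\ \ge\ \prod_{i=1}^N(R\,\epsilon_{i,k})^d\Big(\frac{m(r_i)}R\Big)^{d-1}=R^N\prod_{i=1}^N\epsilon_{i,k}^{\,d}\,m(r_i)^{d-1}.\tag{7}$$
For distinct points the last product is positive. Thus $W(RY)\to\infty$, that is, $\mathcal L_\beta(RY)\to-\infty$.

*(iii) Centering.* Isometries are linear, so they commute with the centroid. They also preserve geodesic distances and the norms and mutual distances of tangent coordinates. Hence they preserve $\Phi_\beta$, and we may restrict to $c(Z)=o$. By (1), these configurations are parametrized by the closed set
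$$K=\Big\{(Y^{(1)},Y^{(2)}):\ \sum_{i,v}s\big(y_i^{(v)}\big)=0\Big\},\qquad z_i^{(v)}=\exp_o\big(y_i^{(v)}\big).$$
Fix a unit vector $u$ and let $Y_0=\big((2i-N-1)u\big)_{i=1}^N$. Its points are distinct and symmetric about zero. Since $s$ is odd, $(RY_0,RY_0)\in K$ for all $R$.

*Subcritical case.* At $(RY_0,RY_0)$ the views coincide, so $\Phi_\beta=\eta\,\mathcal L_\beta(RY_0)$. For $a\le0$, this tends to $-\infty$ by (ii).

*Supercritical case.* For $a>0$, the lower bound follows from (i) and $\mathcal L_{\rm align}\ge0$. On $K$,
$$e^{-2N(\Phi_\beta/\eta+C)}=e^{-2N\mathcal L_{\rm align}/\eta}\;W(Y^{(1)})\,W(Y^{(2)}).$$
This function is continuous, and it is positive at $(Y_0,Y_0)$. It tends to zero at infinity, because all three factors are bounded and, by (6), the factor of the view with the larger total radius tends to zero. It therefore has a positive maximum, at which $\Phi_\beta$ is minimal. ∎

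**Remarks.** Neither remark is needed for Proposition 1.

*The constant.* Take $k=N-1$, $\epsilon_{\rm num}=0$ and $Y=(y,0,\dots,0)$ with $\|y\|=dN/a$. Every spacing equals $S$, so (4) gives
$$\mathcal L_\beta(Y)=B_\beta+d\log2-\frac{d-1}N\log m(dN/a).$$
The last term tends to zero as $\beta\to\infty$. Thus $d\log2$ is the largest improvement of $B_\beta$ that holds uniformly in $k$ and $\beta$.

*Subsampling.* In training, CurvSpread computes the spreading term and the centroid on a random subset of $M$ indices, with $k<M\le N$. Anonymous (2026, Appendix D.2) notes that its proof of escape in (iii) covers only the full set. The configuration $(RY_0,RY_0)$ handles all subsets at once.

Its points lie on one geodesic, with consecutive gaps $2R$. The centroid of any subset is a normalized positive combination of these points, so it lies on the segment between the two extreme ones. In the tangent space at that centroid, all spacings are at least $2R$ and all radii are at most $2NR$. Since $m$ is decreasing, (4) and (5) give, for $a\le0$ and $R\ge1$,
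$$W\ \ge\ \big(2^d\,m(2N)^{d-1}R\big)^M$$
for every subset. The alignment term is zero, so the expected subsampled objective is also unbounded below when $\beta\le h_\kappa$.
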